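# The Exact Accuracy–Communication Trade-off for Aggregating Noisy Nested Sub-Models of a Random Two-Layer Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) over heterogeneous devices, the server receives compressed sub-models that differ in width, quality and bit budget. We determine the smallest mean squared test error that any compression and aggregation scheme can reach in the following model. The target is a random two-layer network with $N$ channels and Gaussian inputs of dimension $d$. Each of a fixed number of devices observes the hidden weights in independent Gaussian noise. It observes more important channels at least as accurately as less important ones, which covers sorted nested sub-models. Let $q$ be the lowest nonlinear Hermite degree of the activation. For $N\to\infty$ with $N\log d=o(d^{q-1})$, we give the optimal one-round error, up to $o(1)$, for every fixed vector of positive uplink rates. The optimum is attained by dropping some channels and then coding and aggregating each remaining channel separately. Under a total budget, additional rounds with free feedback do not help. The converse covers arbitrary encoders and predictors, and rests on a new matrix water-filling inequality.

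## I. Introduction

Edge devices in FL differ in how much of a model they can train and how many bits they can upload. AnycostFL [1] addresses both limits. The server sorts the channels by importance, each device trains a prefix and compresses the result, and the server aggregates element by element. Li et al. identify the central unknown as the dependence of global accuracy on the local model structures and compression rates. They address it through a convergence upper bound for their algorithm, from which they extract a "learning gain" to optimize.

Such a bound cannot tell us what accuracy the resources permit. A device might do better by merging channels, rotating them, or distilling its sub-model. Existing information-theoretic limits for aggregation do not decide this either, because they measure error in the parameters. Test error behaves differently. It is unchanged when channels are permuted, and a coarse description of a channel captures very little of its nonlinear output.

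We answer the question exactly for a random two-layer target, with local training modeled as a noisy observation of its weights. Under Assumptions 1–4 below, we prove the following.

- For arbitrary nested widths, sorted noise profiles and positive individual uplink rates, the optimal one-round test error is given by an explicit allocation problem (Theorem 1).
- Under a total uplink budget, one round is as good as any interactive protocol (Theorem 2).
- Given one price per device, the allocation reduces to a one-variable search per channel (Proposition 1).
- For identical channels and small budgets, the allocation that is optimal for parameter error loses an unbounded factor in learning gain (Proposition 2).

The main obstacle is that the directions in which the server learns the weights may depend on the messages and need not align with any sub-model. Lemmas 1 and 2 reduce an arbitrary protocol to a family of noncommuting matrices. Lemma 3 shows that, when the channels are sorted, diagonal matrices do as well.

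Section II reviews earlier work, and Section III presents the scheme. Section IV proves its optimality, Section V gives a comparison, and Section VI concludes.

## II. Related Work

*Sub-model Training.* Nested sub-models are used in [1]–[3]. The analyses in [4], [5] bound the convergence and residual error of particular masked algorithms. They do not give limits over all encoders.

*Distributed Source Coding.* Estimating a Gaussian source from separately compressed noisy copies is the quadratic Gaussian CEO problem. Its scalar rate region is known [6], [7], and the role of interaction is studied in [8]. Outer bounds for vector sources appear in [9], [10], and our Lemma 2 adapts their Fisher information method. Zhang et al. [11] apply the CEO model to gradient aggregation. These works use a fixed quadratic distortion on the source, whereas we measure error in the network function.

*Limits of Model Compression.* For a single encoder, Gao et al. [12] obtain the rate–distortion function of linear models, and Isik et al. [13] use a weight distortion that upper bounds the output error. Amani et al. [14] approximate a random two-layer network by a narrower one without a bit constraint. Ordentlich and Polyanskiy [15] show that dropping coordinates is optimal at low rates for matrix multiplication, an effect related to our Proposition 2.

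*Proof Techniques.* Lemma 1 uses posterior replicas and the idea of removing correlations by conditioning on a few extra observations [16]. Lemma 3 builds on the enlargement idea in the proof of Lidskii's theorem by Li and Mathias [17].

## III. Aggregation with Channel-wise Coding

Logarithms are natural and rates are in nats. We write $\log_+x=\max(\log x,0)$, list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, and apply scalar functions to symmetric matrices spectrally.

### A. Outline of the System

The target network is
$$f(\xi)=\frac1{\sqrt N}\sum_{j=1}^N a_j\,\sigma(\langle w_j,\xi\rangle),\qquad w_j=\frac{x_j}{\|x_j\|},\tag{1}$$
where $x_j$ is row $j$ of $X\in\mathbb R^{N\times d}$. The output weights $a_j$ are public, and $|a_j|$ measures the importance of channel $j$.

After local training, device $i\in\mathcal I=\{1,\dots,I\}$ holds
$$Y_i=\Gamma_i^{1/2}X+Z_i,\qquad \Gamma_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{iN}),\tag{2}$$
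where $Z_i$ is noise. The public signal-to-noise ratio $\gamma_{ij}$ describes how well the device has learned channel $j$. A device that trains only the first $\alpha_iN$ channels has $\gamma_{ij}=0$ for $j>\alpha_iN$.

Expand $\sigma=\sum_p\hat\sigma_ph_p$ in orthonormal Hermite polynomials, and put
$$c_p=\hat\sigma_p^2,\qquad \kappa(s)=\sum_{p\ge2}c_ps^p.\tag{3}$$
Under standard Gaussian inputs, the parts of degree at least two of $\sigma(\langle u,\cdot\rangle)$ and $\sigma(\langle v,\cdot\rangle)$ have inner product $\kappa(\langle u,v\rangle)$ for unit vectors $u,v$.

### B. Shrinking and Compression

Device $i$ assigns to channel $j$ a rate $b_{ij}\ge0$ and a coarseness $k_{ij}\in(0,1]$. The precision supplied by a set $C$ of devices is
$$\rho_j(C)=1+\sum_{i\in C}\gamma_{ij}(1-k_{ij}).\tag{4}$$
The choice is *admissible* if
$$\sum_{i\in S}b_{ij}\ge\frac12\log\frac{\rho_j(\mathcal I)}{\rho_j(S^c)}-\frac12\sum_{i\in S}\log k_{ij}\qquad\text{for all }S\subseteq\mathcal I.\tag{5}$$
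Taking $b_{ij}=0$ and $k_{ij}=1$ for all $i$ drops the channel.

We use the achievability part of the Gaussian CEO theorem [6], [7]. Consider an i.i.d. standard Gaussian source, observed as in (2) with independent standard Gaussian noises. If (5) holds, then for every $\varepsilon>0$ there is a block code with separate encoders, rates at most $b_{ij}+\varepsilon$, and mean squared error per letter at most $1/\rho_j(\mathcal I)+\varepsilon$. We apply such a code along the $d$ weights of channel $j$.

### C. Aggregation

In this code, the description from device $i$ acts like a noisy copy of $x_j$ with precision $\gamma_{ij}(1-k_{ij})$. The copies are combined with coefficients $\gamma_{ij}(1-k_{ij})/\rho_j(\mathcal I)$. Let $\hat w_j$ be the normalized estimate, and let $s_j$ be the fraction of the variance of $x_j$ that the code explains. The server outputs
$$\hat f(\xi)=\frac1{\sqrt N}\sum_{j\text{ kept}}a_j\sum_{p\ge2}\hat\sigma_ps_j^{p/2}h_p(\langle\hat w_j,\xi\rangle)+\langle\hat v,\xi\rangle+f_0(\xi).\tag{6}$$
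The first term is a narrower network with smoothed activations. The vector $\hat v$ is sent separately at negligible cost. The function $f_0$ is deterministic and removes the mean error.

## IV. Theoretical Analysis and Optimization

### A. Problem Formulation

All parties share randomness $\omega$ that is independent of $X$ and the noises. We consider two classes of protocols.

*1) One-round protocols:* Device $i$ sends a function of $(Y_i,\omega)$ that takes at most $e^{\beta_iNd}$ values. The rates $\beta_i>0$ are fixed.

*2) Interactive protocols:* The devices write at most $\beta_{\rm tot}Nd/\log2$ bits in total on a public board, where $\beta_{\rm tot}>0$ is fixed. Each bit is a function of the writer's $Y_i$, the board and $\omega$. The board and $\omega$ determine who writes next and when to stop. This includes unlimited feedback from the server.

Let $M$ consist of $\omega$ and all messages. The server may output any function $\hat f$ determined by $M$. The problem is
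$$\text{(P1)}\qquad L^*=\inf\ \mathbb E\big(f(\xi)-\hat f(\xi)\big)^2,$$
where the infimum is over the chosen class of protocols and all decoders. We compare it with the allocation problem
$$\text{(P2)}\qquad \mathcal G(\beta)=\sup_{b,k}\ \frac1N\sum_ja_j^2\,\kappa\Big(1-\frac1{\rho_j(\mathcal I)}\Big)$$
subject to (5) for all $j$ and $\sum_jb_{ij}\le N\beta_i$ for all $i$. We call $\mathcal G$ the *learning gain*. We define $\mathcal G_{\rm tot}(\beta_{\rm tot})$ in the same way, with the single budget constraint $\sum_{i,j}b_{ij}\le N\beta_{\rm tot}$.

### B. Assumptions and Key Lemmas

**Assumption 1.** The entries of $\xi,X,Z_1,\dots,Z_I$ are independent standard Gaussians. The number $I$ is fixed, $|a_j|\le1$, and the $\gamma_{ij}\ge0$ are bounded by a fixed constant.

**Assumption 2.** The activation $\sigma$ is fixed, square integrable under the Gaussian law, and not affine. Moreover, $\kappa'(1)<\infty$.

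**Assumption 3** (Sorted channels). We have $|a_1|\ge\cdots\ge|a_N|$, and $\gamma_{i1}\ge\cdots\ge\gamma_{iN}$ for every $i$.

**Assumption 4.** With $q=\min\{p\ge2:c_p>0\}$, we have $N,d\to\infty$ and $N\log d=o(d^{q-1})$.

Every non-affine Lipschitz activation satisfies Assumption 2. ReLU has $q=2$. For tanh, $q=3$, so Assumption 4 allows $N=o(d^2/\log d)$. All error terms below are uniform over protocols.

For a tuple $K=(K_i)$ of $N\times N$ matrices with $0\prec K_i\preceq\mathbf I$, the matrix version of (4) is
$$P(C;K)=\mathbf I+\sum_{i\in C}\Gamma_i^{1/2}(\mathbf I-K_i)\Gamma_i^{1/2}.\tag{7}$$

**Definition 1** (Water-filling curve). Given prices $\mu\in(0,\infty)^I$, let $C_s=\{i:\mu_i\le s\}$. For $\nu\ge0$, define
$$\psi_j(\nu)=\max_{(k_{ij})_i\in(0,1]^I}\Big\{\int_0^\nu\log\rho_j(C_s)\,ds+\sum_i\mu_i\log k_{ij}\Big\}.\tag{8}$$
Let $t_j(\nu)$ be the value of $\rho_j(\mathcal I)$ at the maximizer.

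The objective is strictly concave and tends to $-\infty$ as any $k_{ij}\to0$. Hence the maximizer is unique and continuous in $\nu$. It has $k_{ij}=1$ whenever $\mu_i\ge\nu$, so $t_j(0)=1$.

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. Given a discrete variable $J$ and random matrices $A,B$ with $d$ columns, put $[A,B]=d^{-1}\mathbb E[AB^\top\mid J]$. Let $f_{\ge2}$ be the part of $f$ of Hermite degree at least two. Norms of functions are Gaussian $L^2$ norms.

The first lemma converts function error into weight error, at the cost of negligible extra information.

**Lemma 1.** One can generate from $(X,M)$ and fresh randomness a discrete variable $J$ and a variable $T$ that determines $(M,J)$, with
$$\mathsf H(J)=o(Nd),\qquad \mathsf I(X;T\mid M)=o(Nd),$$
such that the following holds. For $\hat X=\mathbb E[X\mid T]$, $D=[X-\hat X,X-\hat X]$ and $G=(\mathbf I-D)_+$,
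$$\mathbb E\big\|f_{\ge2}-\mathbb E[f_{\ge2}\mid M]\big\|^2\ge\frac1N\sum_ja_j^2\big(\kappa(1)-\mathbb E\,\kappa(\lambda_j(G))\big)-o(1).\tag{9}$$

*Proof.* See Appendix A. ∎

The second lemma charges the devices for this weight accuracy.

**Lemma 2.** There are matrices $0\prec K_i\preceq\mathbf I$, determined by $J$, with the following property. Fix $\varepsilon>0$ and let $\tau_j=\lambda_j((D+\varepsilon^2\mathbf I)^{-1})$. Then
$$2N\beta(C^c)\ge\mathbb E\sum_j\log_+\frac{\tau_j}{\lambda_j(P(C;K))}-\sum_{i\notin C}\mathbb E\log\det K_i-o(N).\tag{10}$$
For one-round protocols, this holds for all $C\subseteq\mathcal I$, with $\beta(S)=\sum_{i\in S}\beta_i$. For interactive protocols, it holds for $C\in\{\emptyset,\mathcal I\}$, with $\beta(\mathcal I)=\beta_{\rm tot}$ and $\beta(\emptyset)=0$.

*Proof.* See Appendix B. ∎

The $K_i$ need not commute with each other or with the $\Gamma_i$. The third lemma compares them with the scalar curves.

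**Lemma 3** (Matrix water-filling). Suppose $\gamma_{i1}\ge\cdots\ge\gamma_{iN}\ge0$ for every $i$. For all $0\prec K_i\preceq\mathbf I$, all positive prices and all $\nu_0\ge0$,
$$-\sum_i\mu_i\log\det K_i\ge\sum_j\int_0^{\nu_0}\log_+\frac{\lambda_j(P(C_s;K))}{t_j(s)}\,ds.\tag{11}$$

*Proof.* See Appendix C. ∎

Finally, let $\ell_j(\mu)$ be the supremum of $a_j^2\kappa(1-1/\rho_j(\mathcal I))-\sum_i\mu_ib_{ij}$ over the admissible choices for channel $j$. Define
$$\bar{\mathcal G}(\beta)=\inf_{\mu>0}\Big\{\langle\mu,\beta\rangle+\frac1N\sum_j\ell_j(\mu)\Big\}.\tag{12}$$

**Lemma 4.** (a) We have $0\le\bar{\mathcal G}(\beta)-\mathcal G(\beta)\le(I+1)\kappa(1)/N$. The same holds for $\mathcal G_{\rm tot}$ when (12) is restricted to equal prices and $\langle\mu,\beta\rangle$ is read as $\mu_1\beta_{\rm tot}$.

(b) If $\nu_0\ge2\kappa'(1)$, then for every $\tau>0$,
$$a_j^2\kappa\big((1-1/\tau)_+\big)-\frac12\int_0^{\nu_0}\log_+\frac{\tau}{t_j(s)}\,ds\le\ell_j(\mu).\tag{13}$$

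*Proof.* See Appendix D. ∎

### C. Optimal Test Error

Define
$$L_0=\frac1N\sum_ja_j^2\Big(\kappa(1)+\frac{c_1}{1+\sum_i\gamma_{ij}}\Big).$$

**Theorem 1** (Individual budgets). Under Assumptions 1–4, the optimal error of one-round protocols with fixed rates $\beta_i>0$ is
$$L^*=L_0-\mathcal G(\beta)+o(1).$$
It is attained by the scheme of Section III.

**Theorem 2** (Total budget). Under Assumptions 1–4, the optimal error of interactive protocols with fixed total rate $\beta_{\rm tot}>0$ is
$$L^*=L_0-\mathcal G_{\rm tot}(\beta_{\rm tot})+o(1).$$
It is attained in one round by the same scheme.

*Proof of Theorems 1 and 2.* Appendix E proves achievability. For the converse, note that errors in different Hermite degrees add.

The linear part of $f$ has coefficient vector $\hat\sigma_1N^{-1/2}\sum_ja_jw_j$. The differences $w_j-x_j/\sqrt d$ are independent and centered, with mean square at most $2/d$. We may therefore replace $w_j$ by $x_j/\sqrt d$. By Gaussian conditioning, even a server that knows every $Y_i$ has linear error at least
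$$\frac{c_1}N\sum_j\frac{a_j^2}{1+\sum_i\gamma_{ij}}-o(1).$$
Since $\lambda_j(G)=(1-1/\tau_j+\varepsilon^2)_+$, Lemma 1 shows that the total error $L$ of any protocol satisfies
$$L\ge L_0-\frac1N\,\mathbb E\sum_ja_j^2\kappa\big((1-1/\tau_j)_+\big)-\kappa'(1)\varepsilon^2-o(1).\tag{14}$$

Choose prices within $1/N$ of the infimum in (12), using equal prices for Theorem 2. They are bounded, because $0\le\ell_j\le\kappa(1)$ and the budgets are fixed and positive. Fix a constant $\nu_0\ge2\kappa'(1)$ that bounds them.

Apply (10) with $C=C_s$ and integrate over $s\in[0,\nu_0]$. With equal prices, only $C=\emptyset$ and $C=\mathcal I$ occur. We obtain
$$2N\langle\mu,\beta\rangle\ge\mathbb E\sum_j\int_0^{\nu_0}\log_+\frac{\tau_j}{\lambda_j(P(C_s;K))}\,ds-\sum_i\mu_i\,\mathbb E\log\det K_i-o(N).$$
Lemma 3 and the inequality $\log_+x+\log_+y\ge\log_+(xy)$ give
$$2N\langle\mu,\beta\rangle\ge\mathbb E\sum_j\int_0^{\nu_0}\log_+\frac{\tau_j}{t_j(s)}\,ds-o(N).$$
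By (13), the average subtracted in (14) is at most $\langle\mu,\beta\rangle+N^{-1}\sum_j\ell_j(\mu)+o(1)$. By Lemma 4(a), this equals $\mathcal G+o(1)$, or $\mathcal G_{\rm tot}+o(1)$ in the interactive case. Letting $\varepsilon\to0$ finishes the proof. ∎

### D. Solution for Problem (P2)

By Lemma 4(a), the channels are coupled only through $I$ prices, up to an error $O(1/N)$.

**Proposition 1.** For positive prices, $\ell_j(\mu)$ is attained on the water-filling curve:
$$\ell_j(\mu)=\max_{0\le\nu\le2\kappa'(1)}\Big\{a_j^2\kappa\Big(1-\frac1{t_j(\nu)}\Big)-\frac12\big(\nu\log t_j(\nu)-\psi_j(\nu)\big)\Big\}.$$

*Proof.* Take an admissible choice and put $\nu_0=2\kappa'(1)$. Integrate (5) with $S=C_s^c$ over $s\ge0$, and apply Lemma 3 to this single channel. This gives
$$2\sum_i\mu_ib_{ij}\ge\int_0^{\nu_0}\log_+\frac{\rho_j(\mathcal I)}{t_j(s)}\,ds.$$
Hence the value of the choice is at most the left side of (13) at $\tau=\rho_j(\mathcal I)$. Appendix D bounds that quantity by the displayed expression at some $\nu\le\nu_0$, and realizes each such expression by an admissible choice. ∎

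For equal prices, stationarity in (8) gives $\gamma_{ij}k_{ij}=\min(\gamma_{ij},\zeta_j)$ for a threshold $\zeta_j>0$. Then
$$\rho_j(\mathcal I)=1+\sum_i(\gamma_{ij}-\zeta_j)_+,\qquad \sum_ib_{ij}=\frac12\log\rho_j(\mathcal I)+\frac12\sum_i\log_+\frac{\gamma_{ij}}{\zeta_j}.$$
A device thus reports a channel only if its accuracy on that channel exceeds the threshold.

## V. Performance Comparison

We compare the optimum analytically with a design based on parameter error. Let $a_j=1$ and $\gamma_{ij}=\gamma_i$, where the $\gamma_i$ are fixed and not all zero. Let $g(b)$ be the largest gain of one channel at total rate at most $b$. The CEO distortion–rate function is convex, so parameter error is minimized by giving every channel the same rate. That allocation has learning gain $g(\beta_{\rm tot})$.

**Proposition 2.** In this setting, $g(b)\le\kappa(1)(2b)^q$, and $g(b)/b$ attains a positive maximum at some $b^*>0$. For $\beta_{\rm tot}\le b^*$,
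$$\mathcal G_{\rm tot}(\beta_{\rm tot})=\beta_{\rm tot}\,g(b^*)/b^*+O(1/N).$$

*Proof.* Taking $S=\mathcal I$ in (5) gives $1-1/\rho_j(\mathcal I)\le2b$. The first claim follows from $\kappa(s)\le\kappa(1)s^q$. The function $g$ is bounded, upper semicontinuous, and positive for $b>0$. Thus $g(b)/b$ vanishes at $0$ and at $\infty$ and attains its maximum. The bound $g(b)\le b\,g(b^*)/b^*$ gives the upper estimate. Giving rate $b^*$ to $\lfloor N\beta_{\rm tot}/b^*\rfloor$ channels attains it. ∎

At small budgets, the devices should therefore drop a common set of channels, even when all channels are equally important. The optimal gain is linear in the budget, while the equal allocation gains $O(\beta_{\rm tot}^q)$.

For example, ReLU has $\kappa(s)=(\sqrt{1-s^2}+s\arcsin s-1)/(2\pi)$. Take four devices with $\gamma_i=1$ and $\beta_{\rm tot}=0.1$. Keeping about 11% of the channels with $k_{ij}=3/4$ gives about 3.2 times the gain of the equal allocation.

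## VI. Conclusion

For sorted Gaussian observations of a random two-layer network, we determined how the optimal test error depends on the widths, accuracies and uplink budgets of the devices. In this model, dropping channels and treating the others separately is asymptotically optimal among all schemes.

The observation model (2) is an assumption, and we do not derive it from a training algorithm. Our results also leave open unsorted sub-models, interaction under individual budgets, and widths beyond Assumption 4, including ReLU networks with $N$ proportional to $d$.

## Appendix A: Proof of Lemma 1

For matrices determined by $J$, write $S\approx S'$ if $\mathbb E\|S-S'\|_*=o(N)$, where $\|\cdot\|_*$ is the nuclear norm. Call a random matrix $A$ *small* if $\mathbb E\|A\|_F^2=o(Nd)$. By Cauchy–Schwarz, $[A,B]\approx0$ when $A$ is small and $\mathbb E\|B\|_F^2=O(Nd)$.

We use three facts. In the first two, $A$ is a standard Gaussian matrix with $O(N)$ rows and $d$ columns.

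**(F1)** If $\mathsf H(J)=o(Nd)$, then $\Sigma=[A,A]\approx\mathbf I$. Indeed, the Gaussian maximum entropy bound gives
$$\frac2d\mathsf H(J)\ge\mathbb E\operatorname{tr}(\Sigma-\mathbf I-\log\Sigma)\ge\mathbb E\|\Sigma^{1/2}-\mathbf I\|_F^2.$$
Now apply Cauchy–Schwarz to $\Sigma-\mathbf I=(\Sigma^{1/2}-\mathbf I)(\Sigma^{1/2}+\mathbf I)$.

**(F2)** For any variable $R$, we have $\mathbb E\|\mathbb E[A\mid R]\|_F^2\le2\,\mathsf I(A;R)$. This follows from the same entropy bound and $-\log(1-x)\ge x$.

**(F3)** If $S\preceq S'\approx\mathbf I$, then $(S-\mathbf I)_+\approx0$, by monotonicity of eigenvalues.

*1) A posterior replica.* Let $X'$ be a conditionally independent copy of $X$ given $M$. Let $W,W'$ be the row-normalized matrices, and put $Q=WW'^\top$. Write $F=f_{\ge2}-\mathbb Ef_{\ge2}$, and define $F'$ from $X'$ in the same way. With $\bar\kappa=\mathbb E\kappa(\langle w_1,w_2\rangle)\in[0,\kappa(1)/d]$,
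$$\mathbb E\|F\|^2=\frac1N\sum_ja_j^2(\kappa(1)-\bar\kappa),\qquad \langle F,F'\rangle=\frac1N\sum_{j,l}a_ja_l\big(\kappa(Q_{jl})-\bar\kappa\big).$$
The left side of (9) equals $\mathbb E\|F\|^2-\mathbb E\langle F,F'\rangle$. It remains to bound the last term.

*2) Removing small overlaps.* If $q=2$, set $\delta=0$ and $m=N$. If $q\ge3$, set $\delta=d^{-2/5}$ and $m=\min(N,\lceil2/\delta^2\rceil)$. In both cases $m\log N=o(d)$.

A standard Gaussian $m\times d$ matrix has norm at most $\sqrt d+\sqrt m+t$, except with probability $e^{-t^2/2}$. Combine this with concentration of the row norms and a union bound. With probability $1-e^{-\Omega(d)}$, every $m$ rows of $W$ form a matrix of squared norm at most $2$, and likewise for $W'$. On this event, each row and column of $Q$ has at most $m$ entries of magnitude greater than $\delta$, and their squares sum to at most $2$.

For $q\ge3$, let $\kappa_0(t)$ be $\kappa$ evaluated at $t$ clipped to $[-\delta,\delta]$. Then
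$$|\kappa(t)-\kappa_0(t)|\le\kappa(|t|)\mathbf 1\{|t|>\delta\}.$$
For a fixed unit vector $u$, the variables $\kappa_0(\langle w_j,u\rangle)$ are independent and bounded by $\kappa(1)\delta^q$. Their variances are $O(d^{-q})$, and their means are within $2\kappa(1)e^{-d\delta^2/2}$ of $\bar\kappa$.

Apply Bernstein's inequality on an $N^{-2}$-net of the sphere, which has size $e^{O(d\log d)}$. Since $\kappa_0$ is Lipschitz, with probability $1-e^{-\Omega(d)}$,
$$\sup_u\Big|\sum_ja_j\big(\kappa_0(\langle w_j,u\rangle)-\bar\kappa\big)\Big|=O\Big(\sqrt{Nd^{1-q}\log d}+\delta^qd\log d+\frac1N\Big)=o(1).$$
The bound is uniform, so it applies to $u=w_l'$.

On the intersection of these events, form the matrix $J$ from $Q$ as follows. Set the entries of magnitude at most $\delta$ to zero, and round the others toward zero to multiples of $N^{-2}$. Elsewhere put $J=0$. Counting the possible values gives $\mathsf H(J)=O(Nm\log N)\le\eta Nd$ for a deterministic positive $\eta=o(1)$.

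Define the convex function $\Phi(B)=\sum_{j,l}|a_ja_l|\kappa(|B_{jl}|)$ on matrices with entries in $[-1,1]$. The preceding bounds give
$$N\,\mathbb E\langle F,F'\rangle\le\mathbb E\Phi(J)+o(N).\tag{15}$$
For $q=2$, no overlaps are removed and we use $\bar\kappa\ge0$. The exceptional event is negligible because $|\langle F,F'\rangle|\le2\kappa(1)N$.

*3) Removing correlations.* Let $n=\lceil\eta^{-1/2}\rceil$. Given $(X,M,J)$, draw $n$ further independent copies $X_1',\dots,X_n'$ of $X'$. Put $T=(M,J,X_1',\dots,X_n')$. Since $\mathsf I(X;X'\mid M)=0$, we have $\mathsf I(X;X'\mid M,J)\le\mathsf H(J)$. Therefore
$$\mathsf I(X;T\mid M)\le(n+1)\mathsf H(J),\qquad \mathsf I(X';T\mid M)\le\mathsf I(X';X,J\mid M)\le\mathsf H(J).$$
Both quantities are $o(Nd)$.

Define $\hat X',D',G'$ from $X'$ as $\hat X,D,G$ are defined from $X$. Let $R=\mathbb E[X'\mid X,M,J]$, and let $\bar X'$ be the average of the $n$ copies. Then $R-\bar X'$ is small. Also $R=\mathbb E[X'\mid X,T]$, and $\bar X'$ is determined by $T$. Hence
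$$[X,X']-[\hat X,\hat X']=[X-\hat X,R]=[X-\hat X,R-\bar X']\approx0.$$
The matrices $X-\sqrt d\,W$ and $X'-\sqrt d\,W'$ are small, so $\mathbb E[Q\mid J]\approx[\hat X,\hat X']$.

Put $G_0=[\hat X,\hat X]=[X,X]-D$, and define $G_0'$ similarly. By (F1) and (F3), $G_0\approx G$ and $G_0'\approx G'$. Positivity of the joint second-moment matrix gives $[\hat X,\hat X']=G_0^{1/2}O\,G_0'^{1/2}$ for some $O$ with $\|O\|\le1$. The Powers–Størmer inequality [18] states that $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_*$ for $S,S'\succeq0$. It yields
$$\mathbb E[Q\mid J]\approx\tilde Q:=G^{1/2}O\,G'^{1/2}.\tag{16}$$

Let $A=\nabla\Phi(J)$. Its entry $A_{jl}$ equals $2c_2|a_j|J_{jl}|a_l|$ plus a term of magnitude at most $\kappa'(1)J_{jl}^2$. The latter terms have bounded absolute row and column sums. If $c_2>0$, then $q=2$ and $\|J\|\le3$. Thus $\|A\|=O(1)$.

Rounding toward zero gives $\langle A,J\rangle\le\langle A,Q\rangle$. By convexity and (16),
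$$\mathbb E\Phi(J)\le\mathbb E\Phi(\tilde Q)+\mathbb E\langle A,Q-\tilde Q\rangle=\mathbb E\Phi(\tilde Q)+o(N).\tag{17}$$

*4) A spectral bound.* Let $y_j$ and $y_l'$ be the columns of $G^{1/2}$ and $G'^{1/2}$, so that $\tilde Q_{jl}=y_j^\top Oy_l'$. Fix $p\ge2$. Put $u_j=|a_j|\|y_j\|^{p-2}$ and $B=\sum_ju_jy_jy_j^\top$, and define $u_l'$ and $B'$ similarly. Then
$$\sum_{j,l}|a_ja_l||\tilde Q_{jl}|^p\le\sum_{j,l}u_ju_l'\tilde Q_{jl}^2=\operatorname{tr}(BOB'O^\top)\le\tfrac12\big(\|B\|_F^2+\|B'\|_F^2\big).$$
Moreover,
$$\|B\|_F^2=\sum_{j,l}u_ju_lG_{jl}^2\le\sum_ja_j^2(G_{jj})^{p-2}(G^2)_{jj}\le\sum_ja_j^2(G^p)_{jj}.$$
The last step is the moment inequality for the spectral measure of $G$ at the $j$-th coordinate vector.

Multiply by $c_p$ and sum over $p$. Since the $a_j^2$ are sorted, von Neumann's trace inequality gives
$$\Phi(\tilde Q)\le\frac12\sum_ja_j^2\big(\kappa(\lambda_j(G))+\kappa(\lambda_j(G'))\big).$$
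With (15) and (17), this proves (9) for at least one of $G$ and $G'$. The pairs $(X,M)$ and $(X',M)$ have the same law. In the second case, we therefore generate $(J,T)$ from $(X,M)$ using its conditional law given $(X',M)$. ∎

## Appendix B: Proof of Lemma 2

Let $M_C$ consist of $\omega$ and the messages of the devices in $C$. For every $C$ allowed in the lemma, $M_C$ is a function of $\omega$ and $(Y_i)_{i\in C}$. The noises outside $C$ are independent of each other and of $(X,M_C)$. Hence
$$Nd\,\beta(C^c)\ge\mathsf H(M\mid M_C)\ge\mathsf I(X;M\mid M_C)+\sum_{i\notin C}\mathsf I(Z_i;X,M).\tag{18}$$

*1) Information spent on noise.* Put
$$R_i=Z_i-\mathbb E[Z_i\mid X,T],\qquad K_i^0=[R_i,R_i],\qquad K_i=\min(K_i^0,\mathbf I).$$
Since $K_i^0\preceq[Z_i,Z_i]$, (F1) and (F3) give $K_i\approx K_i^0$. The variable $T$ is generated from $(X,M)$, so the maximum entropy bound gives
$$\mathsf I(Z_i;X,M)=\mathsf I(Z_i;X,T)\ge-\frac d2\,\mathbb E\log\det K_i^0\ge-\frac d2\,\mathbb E\log\det K_i-o(Nd).\tag{19}$$
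The left side is finite, so $K_i\succ0$ almost surely.

For fixed $(X,\omega)$, the noise tuples that produce a given transcript form a product set. This holds for both classes of protocols. Thus the $Z_i$ are independent given $(X,T)$, and $[R_i,R_l]=0$ for $i\ne l$.

Let $U=-X+\sum_{i\in C}\Gamma_i^{1/2}Z_i$ and $\hat U=\mathbb E[U\mid X,T]$. Applying (F1) to the stacked matrix $(X,Z_1,\dots,Z_I)$ gives
$$[\hat U,\hat U]=[U,U]-\sum_{i\in C}\Gamma_i^{1/2}K_i^0\Gamma_i^{1/2}\approx P(C;K).\tag{20}$$

*2) Fisher information.* Let $\tilde X=X+\varepsilon Z_0$, where $Z_0$ is a fresh standard Gaussian matrix. The score of $\tilde X$ given $(M_C,J)$, meaning the gradient of its log density, is
$$V=-\varepsilon^{-1}\mathbb E[Z_0\mid\tilde X,M_C,J].$$
Write $-Z_0/\varepsilon=U+\Delta$. The Gaussian matrix $\Delta$ has independent entries of bounded variance. It is uncorrelated with $\tilde X$ and with $Y_i$ for $i\in C$, and is therefore independent of $(\tilde X,M_C)$. It follows that $\mathsf I(\Delta;\tilde X,M_C,J)\le\mathsf H(J)$. By (F2), its contribution to $V$ is small.

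The contribution of $U$ to $V$ is a conditional expectation of $\hat U$. By (20), the matrix $\mathcal F=[V,V]$ therefore satisfies $\mathcal F\preceq P(C;K)+S$ for some $0\preceq S\approx0$. Since $P(C;K)\succeq\mathbf I$, monotonicity of eigenvalues gives
$$\mathbb E\sum_j\log_+\frac{\lambda_j(\mathcal F)}{\lambda_j(P(C;K))}\le\mathbb E\operatorname{tr}S=o(N).\tag{21}$$

*3) Information about the weights.* For each value of $J$, choose an invertible matrix $B$ with
$$(D+\varepsilon^2\mathbf I)^{-1}=B^\top B,\qquad \mathcal F=B^\top\operatorname{diag}(\phi_l)B.$$
Let $\Xi$ consist of the rows $l$ of $B\tilde X$ with $\phi_l<1$. We bound two entropies at this value of $J$.

First, each row of $B(\tilde X-\hat X)$ has mean square one per entry on average. Thus $\mathsf h(\Xi\mid T)$ is at most $\frac d2\log(2\pi e)$ per row.

Second, we use Stam's inequality [19] with rescaled coordinates. It states that a random vector with score $(v_r)$ has entropy at least $\frac12\sum_r\log(2\pi e/\mathbb Ev_r^2)$. The score of $B\tilde X$ is $B^{-\top}V$, whose row $l$ has mean square $\phi_l$ per entry on average. The score of a marginal is a conditional expectation of the full score. Jensen's inequality then gives
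$$\mathsf h(\Xi\mid M_C)\ge\frac d2\sum_{l:\phi_l<1}\log\frac{2\pi e}{\phi_l}.$$
Subtract the two bounds and average over $J$. The chain rule and data processing yield
$$\mathsf I(X;M\mid M_C)+\mathsf I(X;T\mid M)\ge\mathsf I(\Xi;T\mid M_C,J)\ge\frac d2\,\mathbb E\sum_l\log_+\frac1{\phi_l}.\tag{22}$$
In particular, $\mathcal F\succ0$ almost surely.

The matrix $\mathcal F'=B^\top\operatorname{diag}(\max(1,\phi_l))B$ dominates both $\mathcal F$ and $(D+\varepsilon^2\mathbf I)^{-1}$. Hence
$$\sum_l\log_+\frac1{\phi_l}=\sum_j\log\frac{\lambda_j(\mathcal F')}{\lambda_j(\mathcal F)}\ge\sum_j\log_+\frac{\tau_j}{\lambda_j(\mathcal F)}.$$
Combining this with (18), (19), (21), (22) and $\mathsf I(X;T\mid M)=o(Nd)$ proves (10). ∎

## Appendix C: Proof of Lemma 3

We let the devices buy additional precision as $\nu$ grows, and show that the resulting eigenvalues stay above the scalar curves.

*1) An enlargement of $K$.* Define
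$$\Psi(\nu)=\max_{0\prec K_i'\preceq K_i}\Big\{\int_0^\nu\log\det P(C_s;K')\,ds+\sum_i\mu_i\log\det K_i'\Big\}.$$
A maximizer $K^\nu$ exists, because the objective tends to $-\infty$ when some $K_i'$ becomes singular. Clearly $\Psi(0)=\sum_i\mu_i\log\det K_i$. Applying Hadamard's inequality to every determinant gives $\Psi(\nu)\le\sum_j\psi_j(\nu)$.

The integrand is uniformly bounded, so $\Psi$ is Lipschitz. With $K'=K^\nu$ held fixed, the objective is a lower bound for $\Psi$ that touches it at $\nu$. Hence $\Psi'(\nu)=\log\det P(C_\nu;K^\nu)$ almost everywhere. The same argument gives
$$\psi_j(\nu)=\int_0^\nu\log t_j(s)\,ds.\tag{23}$$
Together, these facts imply
$$-\sum_i\mu_i\log\det K_i\ge\int_0^{\nu_0}\sum_j\log\frac{\lambda_j(P(C_\nu;K^\nu))}{t_j(\nu)}\,d\nu.$$
Since $P(C_\nu;K^\nu)\succeq P(C_\nu;K)$, the lemma follows once we prove
$$\lambda_j(P(C_\nu;K^\nu))\ge t_j(\nu)\qquad\text{for all }j,\nu.\tag{24}$$

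*2) Testing along a vector.* Fix $j$ and $\nu$. Number the devices in $C_\nu$ so that $\mu_1\le\cdots\le\mu_n\le\nu$. For any vector $u$, replacing $K_i^\nu$ by $K_i^\nu-\eta uu^\top$ is feasible for small $\eta>0$. Optimality therefore gives, for $i\le n$,
$$\Gamma_i^{1/2}\Big(\int_{\mu_i}^\nu P(C_s;K^\nu)^{-1}ds\Big)\Gamma_i^{1/2}\preceq\mu_i(K_i^\nu)^{-1}.\tag{25}$$

Let $v$ be any unit vector supported on the first $j$ coordinates. Put
$$r_i=v^\top\Gamma_i^{1/2}(\mathbf I-K_i^\nu)\Gamma_i^{1/2}v\ge0,\qquad g_i(r)=\int_{\mu_i}^\nu\frac{ds}{1+\sum_{l\in C_s}r_l}.$$
Every $P\succ0$ satisfies $P^{-1}\succeq vv^\top/(v^\top Pv)$. With $z=\Gamma_i^{1/2}v$, inequality (25) thus implies $g_i(r)zz^\top\preceq\mu_i(K_i^\nu)^{-1}$. Testing this on $K_i^\nu z$ gives $g_i(r)\,z^\top K_i^\nu z\le\mu_i$.

Because the channels are sorted, $z^\top K_i^\nu z=v^\top\Gamma_iv-r_i\ge\gamma_{ij}-r_i$. Hence
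$$g_i(r)(\gamma_{ij}-r_i)\le\mu_i\qquad(i\le n).\tag{26}$$

*3) A scalar comparison.* Put $y_i=\gamma_{ij}(1-k_{ij})$ at the maximizer of (8). Then $t_j(\nu)=1+\sum_{i\le n}y_i$, and stationarity gives
$$g_i(y)(\gamma_{ij}-y_i)=\mu_i\qquad\text{whenever }y_i>0.\tag{27}$$

Suppose that $\sum_{i\le n}r_i<\sum_{i\le n}y_i$. Let $i$ be the smallest index such that $r_1+\cdots+r_l<y_1+\cdots+y_l$ for all $l$ with $i\le l\le n$. Minimality gives $r_i<y_i$, so $y_i>0$. The inequalities for the partial sums give $g_i(r)\ge g_i(y)$. Both factors in (27) are positive, so $g_i(r)(\gamma_{ij}-r_i)>\mu_i$. This contradicts (26).

Therefore $v^\top P(C_\nu;K^\nu)v=1+\sum_{i\le n}r_i\ge t_j(\nu)$ for all unit vectors in a subspace of dimension $j$. The Courant–Fischer theorem gives (24). ∎

## Appendix D: Proof of Lemma 4

(a) For each channel, consider the set of admissible pairs (rate vector, gain) in $\mathbb R^{I+1}$. It contains the origin. Replace each such set by its convex hull. The value of the relaxed problem is finite, nondecreasing and concave in $\beta$, so it has a nonnegative supergradient at every $\beta>0$. Its value therefore equals the Lagrangian dual. Raising all prices by $\eta$ raises the dual objective by at most $\eta\sum_i\beta_i$, so positive prices suffice, as in (12).

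By the Shapley–Folkman lemma [20], a point in a sum of convex hulls in $\mathbb R^{I+1}$ can be written with all but $I+1$ summands in the original sets. Dropping the exceptional channels preserves the budgets and loses at most $(I+1)\kappa(1)/N$. The argument for a total budget is the same, with one price.

(b) Fix $\nu$ and take the maximizer of (8). Number the devices by increasing price, and put
$$b_{ij}=\frac12\log\frac{\rho_j(\{1,\dots,i\})}{\rho_j(\{1,\dots,i-1\})}-\frac12\log k_{ij}.$$
To check (5), add $S^c$ to both sets in the ratio for each $i\in S$. This can only decrease the ratio, and the new ratios telescope to $\rho_j(\mathcal I)/\rho_j(S^c)$. The choice is thus admissible. By (8) and (23), its cost satisfies
$$2\sum_i\mu_ib_{ij}=\nu\log t_j(\nu)-\psi_j(\nu)=\int_0^\nu\log\frac{t_j(\nu)}{t_j(s)}\,ds.$$
This proves (13) for $\tau=t_j(\nu)$ with $\nu\le\nu_0$. By continuity, these values cover $[1,t^*]$, where $t^*=\max_{s\le\nu_0}t_j(s)$.

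For $\tau\le1$, the left side of (13) is zero, as it is at $\nu=0$. For $\tau\ge t^*$, its derivative with respect to $\log\tau$ is at most $\kappa'(1)-\nu_0/2\le0$. This covers all $\tau>0$. ∎

## Appendix E: Achievability

Fix a small $\varepsilon>0$. Take an allocation within $\varepsilon$ of optimal for the budgets multiplied by $1-\sqrt\varepsilon$. By Lemma 4(a) and concavity of the relaxed value, its gain is within $O(\sqrt\varepsilon)+o(1)$ of the original optimum. Drop the $O(\varepsilon N)$ channels whose total rate exceeds $1/\varepsilon$.

*1) Finitely many codes.* Round each $\gamma_{ij}$ down to a multiple of $\varepsilon$, which a device can do by adding independent noise and rescaling. Each $\rho_j(C)$ and its logarithm decrease by at most $I\varepsilon$. Hence (5) remains valid with rates $b_{ij}+I\varepsilon$, which we round up to multiples of $\varepsilon$.

The signal-to-noise and rate vectors now range over a finite set that does not depend on $d$. For each combination, fix a CEO block code whose error is within $\varepsilon$ of the best value allowed by (5). Decode each block by its conditional mean, and repeat the code along the channel. The rate overhead is $O(\varepsilon)$ per weight, and the explained variance satisfies $s_j\ge1-1/\rho_j(\mathcal I)-O(\varepsilon)$.

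*2) The nonlinear part.* Drop the channels with $s_j=0$. For the others, the law of large numbers gives $\langle w_j,\hat w_j\rangle\to\sqrt{s_j}$ in probability, uniformly over the finitely many codes. The mean squared error of the corresponding unit in (6) is
$$\kappa(1)-2\,\mathbb E\kappa\big(\sqrt{s_j}\langle w_j,\hat w_j\rangle\big)+\kappa(s_j)=\kappa(1)-\kappa(s_j)+o(1).$$
A dropped channel has error $\kappa(1)$, and we set $s_j=0$ for it. The errors of different channels are independent. After $f_0$ removes their mean, the total nonlinear error is at most $N^{-1}\sum_ja_j^2(\kappa(1)-\kappa(s_j))+o(1)$.

*3) The linear part.* Let $Y_{ij}$ be row $j$ of $Y_i$. Device $i$ quantizes the vector
$$\frac1{\sqrt N}\sum_j\frac{a_j\sqrt{\gamma_{ij}}}{1+\sum_l\gamma_{lj}}\,Y_{ij},$$
computed with the original signal-to-noise ratios. Its entries are Gaussian with bounded variance, so mean squared error $\varepsilon$ per entry costs $O_\varepsilon(d)=o(Nd)$ nats. These vectors sum to the conditional mean of $N^{-1/2}\sum_ja_jx_j$ given all observations. Let $\hat v$ be the sum of the quantized vectors multiplied by $\hat\sigma_1/\sqrt d$. This attains the linear term of $L_0$ up to $O(\sqrt\varepsilon)+o(1)$. The constant part of $f$ is known and is included in $f_0$.

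For small $\varepsilon$ and large $d$, all overheads fit within the reserved fraction $\sqrt\varepsilon$ of the budgets. The total error is at most $L_0-\mathcal G+O(\sqrt\varepsilon)+o(1)$, and likewise with $\mathcal G_{\rm tot}$. Letting $\varepsilon\to0$ proves the claim. ∎

## References

[1] P. Li, G. Cheng, X. Huang, J. Kang, R. Yu, Y. Wu, and M. Pan, "AnycostFL: Efficient on-demand federated learning over heterogeneous edge devices," in *Proc. IEEE INFOCOM*, 2023.

[2] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," in *Proc. ICLR*, 2021.

[3] S. Horváth et al., "FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout," in *Proc. NeurIPS*, 2021.

[4] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

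[5] Y. Deng, F. Qiao, and M. Mahdavi, "On the convergence and stability of distributed sub-model training," arXiv:2511.06132.

[6] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] V. Prabhakaran, D. Tse, and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," in *Proc. IEEE ISIT*, 2004.

[8] V. Prabhakaran, K. Ramchandran, and D. Tse, "On the role of interaction between sensors in the CEO problem," in *Proc. Allerton Conf.*, 2004.

[9] E. Ekrem and S. Ulukus, "An outer bound for the vector Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] J. Wang and J. Chen, "Vector Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] N. Zhang, M. Tao, J. Wang, and F. Xu, "Fundamental limits of communication efficiency for model aggregation in distributed learning: A rate-distortion approach," arXiv:2206.13984.

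[12] W. Gao, Y.-H. Liu, C. Wang, and S. Oh, "Rate distortion for model compression: From theory to practice," arXiv:1810.06401.

[13] B. Isik, T. Weissman, and A. No, "An information-theoretic justification for model pruning," arXiv:2102.08329.

[14] M. H. Amani, S. Bombari, M. Mondelli, R. Pukdee, and S. Rini, "Sharp asymptotics on the compression of two-layer neural networks," arXiv:2205.08199.

[15] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] C.-K. Li and R. Mathias, "The Lidskii–Mirsky–Wielandt theorem: Additive and multiplicative versions," *Numer. Math.*, vol. 81, 1999.

[18] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

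[19] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[20] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.
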